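\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dW}{\mathrm d_W}
\newcommand{\dWb}{\mathrm d_{W_b}}
\newcommand{\SRV}{\mathrm{2RV}}
\newcommand{\HH}{\mathcal H}

\title{Optimal Wasserstein rates for the extreme value theorem under second-order regular variation}
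\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For continuous i.i.d.\ variables whose tail is second-order regularly varying with tail index $\alpha>1$, parameter $\rho<0$ and auxiliary function $A$, Costac\`eque and Privault bounded the Wasserstein distance from the normalized maximum to the Fr\'echet law by $C(1/n+A(a_n))$. We determine how far this bound extends. Consider componentwise maxima of nonnegative vectors, with $\alpha>1$ and the second-order condition imposed on the joint distribution function. If $-\alpha<\rho<0$, the bound holds for every such base distribution if and only if the spectral measure of the limit has finite support. For all $\rho<0$ it holds with $A(a_n)^{1/m}$ in place of $A(a_n)$, where $m$ is the largest number of components that can be extreme together. The power $1/m$ is optimal if the exponent measure has an absolutely continuous part on an $m$-dimensional face. If the nonzero coordinates of the spectral measure are bounded away from zero, the optimal power is $1/(1+s)$, where $s$ is its upper quantization dimension. In dimension one, for $\alpha\le1$ and $A(t)=t^\rho$, we show that the optimal exponent of $1/n$ in the Lipschitz--H\"older distance is $\min\{1,|\rho|/\max(\alpha,1+\rho)\}$.
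\end{abstract}

\section{Introduction}

Consider independent copies $X_1,X_2,\dots$ of a random vector $X\in\R_+^d$ with distribution function $F$, and their normalized componentwise maximum
\[
Z_n:=a_n^{-1}\max(X_1,\dots,X_n),
\]
where $a_n$ is the $(1-1/n)$-quantile of the largest component of $X$. If $X$ is regularly varying with tail index $\alpha$, then $Z_n$ converges in law to a max-stable vector $Z$ with Fr\'echet margins. The dependence between the components of $Z$ is described by a spectral measure $H$. The usual way to quantify this convergence is a second-order condition, in which the error in the regular variation of $1-F$ is measured by an auxiliary function $A$, regularly varying with index $\rho$. We take $\rho<0$ throughout.

In dimension one, Kolmogorov rates of this kind go back to \cite{Smith82,dHR96}. Wasserstein rates were obtained in \cite{BDV} by a quantile coupling, under a second-order condition on $F^{\leftarrow}(e^{-1/t})$, and in \cite{MPS} by Stein's method for laws with a density. Using the generator approach to Stein's method, Costac\`eque and Privault \cite[Corollary~3.2]{CP} obtained
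\begin{equation}\label{CPbound}
\dW(Z_n,Z)\le C\Big(\frac1n+A(a_n)\Big)
\end{equation}
for $d=1$, $\alpha>1$ and continuous $F$, and a smaller power of the right-hand side for discontinuous $F$. In the continuous case their Kolmogorov bound is of the same order.

Two extensions of \eqref{CPbound} are suggested by \cite{CP}. The first is to random vectors: the estimates on ties and on the support \cite[Corollary~3.8, Lemma~3.9]{CP} are already stated in $\R^d$, and the multivariate Stein operator is available from \cite{CD}. The second is to $\alpha\le1$, where $\dW$ is replaced by a Lipschitz--H\"older distance $\dWb$. This distance is treated in \cite[Section~4]{CP} only under assumptions on a density. We show that both extensions fail in general, and we find the rates that replace \eqref{CPbound}.

In Section~\ref{s3} we take $\alpha>1$ and $d$ arbitrary. For $-\alpha<\rho<0$, Corollary~\ref{dichotomy} states that \eqref{CPbound} holds for all second-order regularly varying $F$ with spectral measure $H$ \emph{if and only if $H$ has finite support}, that is, if and only if $Z$ is max-linear. For every $H$ we prove
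\[
\dW(Z_n,Z)\le C\Big(\frac1n+A(a_n)^{1/m}\Big),
\]
where $m$ is the largest number of coordinates that are simultaneously positive with positive $H$-probability. When the exponent measure has an absolutely continuous part on an $m$-dimensional face, as in the logistic and H\"usler--Reiss models, $A$ cannot be replaced here by any function of smaller order. When the nonzero coordinates of $H$ stay away from $0$, we show that the worst rate is given, up to a logarithmic factor and an arbitrarily slowly vanishing one, by
\[
\frac1n+\inf_{S\text{ finite}}\Big\{|S|\,A(a_n)+\int\dist(\theta,S)\,H(d\theta)\Big\}.
\]
In all these cases the Kolmogorov distance remains $O(1/n+A(a_n))$.

In Section~\ref{s4} we take $d=1$ and $0<b<\alpha\le1$. For $A(t)=t^\rho$, the term $A(a_n)\asymp n^{\rho/\alpha}$ of \eqref{CPbound} remains valid for $\dWb$ when $\alpha-\rho>1$. When $\alpha-\rho<1$ it has to be replaced by $n^{\rho/(1+\rho)}$.

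Earlier work on multivariate rates includes \cite{dHRa,OR,dHP}. It deals mainly with uniform and Prokhorov-type metrics, or with total variation under smoothness assumptions. The passage from rectangles to Lipschitz functions at the price of a power $1/d$ is the content of Proinov's theorem \cite{Pro} on the unit cube. Pag\`es and Panloup \cite{PP} recently extended it to pairs of laws on $\R^d$ under moment assumptions. Our bound with power $1/m$ adapts this idea. Such general inequalities do not take the spectral measure into account, and they give no lower bound for laws of the special form $F^n(a_n\,\cdot)$. To our knowledge, the lower bounds below and the dependence of the rate on $H$ are new.

The proofs do not use Stein's method. They borrow the replacement argument from the theory of probability metrics \cite{dHRa}, the farthest-point ordering of \cite{Gon}, and Beck's way \cite{Beck} of balancing rectangles with the Beck--Fiala theorem \cite{BF}. Oscillating densities were used in \cite{MPS} for a different purpose, namely to separate a Stein discrepancy from weak convergence. Section~\ref{s2} contains the notation and the tools common to Sections~\ref{s3} and~\ref{s4}.

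\section{Preliminaries and notation}\label{s2}

\subsection{Probability metrics}

We write $\|x\|=\max_i|x_i|$, $\underline x=\min_ix_i$, $x_I=(x_i)_{i\in I}$, $\one=(1,\dots,1)$, and $x\vee y$ for the componentwise maximum. A \emph{box} is a product of intervals. The constants $c,C>0$ may change from line to line and may depend on $F$, but never on $n$. Inequalities involving $n$ are meant for all large $n$.

For $0<b\le1$ with $b<\alpha$, let $\varphi_b(w)=\min(w,w^b)$. This function is increasing and concave. Let $\HH_b$ be the set of $h:\R_+^d\to\R$ with $|h(x)-h(y)|\le\varphi_b(\|x-y\|)$, and put
\[
\dWb(Y,Y'):=\sup_{h\in\HH_b}|\E h(Y)-\E h(Y')|.
\]
The case $b=1$ is the Wasserstein distance $\dW$. For $u>0$ we set
\[
\HH_b(u):=\{f\in\HH_b:\ f(0)=0,\ f(x)=f(x\vee u\one)\text{ for all }x\}.
\]
These classes decrease with $u$, and $|f(x)|\le\|x\|^b\,\ind_{\{\|x\|>u\}}$ for $f\in\HH_b(u)$.

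\subsection{Max-stable laws and second-order regular variation}

Fix $\alpha>0$ and a probability measure $H$ on $\Sp=\{\theta\in\R_+^d:\|\theta\|=1\}$ with $H(\theta_i>0)>0$ for each $i$. The exponent measure $\mu$ is the image of $\alpha r^{-\alpha-1}dr\,H(d\theta)$ under $(r,\theta)\mapsto r\theta$. The vector $Z$ is the maximum of a Poisson process with intensity $\mu$. Its distribution function is $e^{-V}$, where
\[
V(x):=\mu([0,x]^c)=\int\max_i(\theta_i/x_i)^\alpha\,H(d\theta).
\]
Fix also a nonincreasing function $A:(0,\infty)\to(0,1]$, regularly varying with index $\rho<0$. For $t\ge1$, Potter's bounds \cite[Proposition~B.1.9]{dHF} give
\begin{equation}\label{potter}
A(tu)\le Cu^{\rho-1}A(t)\quad(1/t\le u\le1),\qquad
\sum_{j\ge0}r^{j\gamma}A(r^jt)\le C_{r,\gamma}A(t)\quad(r>1,\ \gamma<-\rho).
\end{equation}
Put $\bar F=1-F$, $T(t)=\PP(\|X\|>t)$ and $a_n=\inf\{t:T(t)\le1/n\}$.

\begin{definition}\label{def}
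We write $F\in\SRV(H,A)$ if $T>0$ and, as $t\to\infty$,
\[
\frac1{A(t)}\Big(\frac{\bar F(tx)}{T(t)}-V(x)\Big)
\]
converges uniformly on $[\delta,\infty]^d$, for every $\delta>0$, to a finite continuous function that is not identically zero.
\end{definition}

For $d=1$ this is the condition of \cite{CP}, with the auxiliary function replaced by a monotone equivalent of its absolute value; uniformity then follows from the second-order Potter bounds recalled there. For $d\ge2$, conditions on the distribution function of this type are customary, see \cite{dHP,BVZ}. Our lower bounds do not address the variant based on convergence of signed measures \cite{Res}.

\begin{lemma}\label{normal}
Let $F\in\SRV(H,A)$. There is $\ell>0$ such that $\kappa_n:=n\ell a_n^{-\alpha}=1+O(A(a_n))$ and the measures $\nu^t:=\ell^{-1}t^\alpha\PP(X/t\in\cdot)$ satisfy
\begin{equation}\label{disc}
|(\nu^t-\mu)([0,x]^c)|\le CA(t),\qquad t\ge1,\quad x\in[1,\infty]^d.
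\end{equation}
Moreover, for $t\ge1$ we have $T(t)\le Ct^{-\alpha}$, and each component of $X$ exceeds $t$ with probability at least $ct^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $L(t)=t^\alpha T(t)$. Taking $x=r\one$ in Definition~\ref{def} gives $L(tr)/L(t)=1+O(A(t))$ uniformly in $r\in[1,2]$. By \eqref{potter}, $L(t)=\ell(1+O(A(t)))$ for some $\ell>0$. Together with Definition~\ref{def}, this gives \eqref{disc} and the tail bounds for large $t$, hence for all $t\ge1$ after changing the constants. The estimate of $\kappa_n$ follows from $T(a_n)\le1/n\le T(a_n-)$.
\end{proof}

We will also use the scaling identity
\begin{equation}\label{scaling}
\int f\,d(\nu^t-\mu)=v^{-\alpha}\int f(vx)\,(\nu^{tv}-\mu)(dx),\qquad v>0.
\end{equation}

\begin{remark}\label{kol}
Let $u=\min(1,\underline x)\ge1/a_n$. By Lemma~\ref{normal}, the numbers $F(a_nx)$ and $e^{-V(x)/n}$ differ by at most $Cn^{-1}(u^{-\alpha}A(a_nu)+u^{-2\alpha}/n)$, and their $(n-1)$th powers are at most $C\exp(-cu^{-\alpha})$. For $u<1/a_n$ their $n$th powers are at most $e^{-cn}$. So the Kolmogorov distance between $Z_n$ and $Z$ is $O(1/n+A(a_n))$ for all $d$, $\alpha$ and $H$.
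\end{remark}

\subsection{Comparison of maxima and tails}

Let $\nu_n:=n\PP(X/a_n\in\cdot)=\kappa_n\nu^{a_n}$, $u_0:=5^{1/\alpha}$, and
\[
\Delta_n(u):=\sup_{f\in\HH_b(u)}\Big|\int f\,d(\nu_n-\mu)\Big|.
\]

\begin{proposition}\label{compare}
Let $F\in\SRV(H,A)$ and $K>0$. Then
\begin{align}
\dWb(Z_n,Z)&\le C_K\Big(\frac1n+\sup_{1/a_n\le u\le1}u^K\Delta_n(u)\Big),\label{direct}\\
\Delta_n(u_0)&\le2\,\dWb(Z_n,Z)+\frac Cn.\label{reverse}
\end{align}
\end{proposition}

\begin{proof}
The vector $Z'=n^{-1/\alpha}Z$ is the maximum of a Poisson process with intensity $\mu/n$. Let $y_1,\dots,y_N$ be its points of norm greater than $u$. For $f\in\HH_b(u)$ we have $|f(Z')-\sum_jf(y_j)|\le2\sum_j\|y_j\|^b\,\ind_{\{N\ge2\}}$. Since $\PP(N\ge1)\le u^{-\alpha}/n$, the Mecke formula yields
\begin{equation}\label{poisson}
\Big|n\E f(Z')-\int f\,d\mu\Big|\le\frac{Cu^{b-2\alpha}}n.
\end{equation}

$(i)$ Let $Y_k$ be the maximum of $k-1$ copies of $X/a_n$ and $n-k$ copies of $Z'$, all independent and independent of $X$ and $Z'$. For $h\in\HH_b$ put $f_y(x)=h(y\vee x)-h(y)$. Then
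\[
\E h(Z_n)-\E h(Z)=\sum_{k=1}^n\E\big[f_{Y_k}(X/a_n)-f_{Y_k}(Z')\big].
\]
Let $U_k=\min(1,\underline{Y_k})$. By Lemma~\ref{normal}, $\PP(U_k<u)\le d\exp(-cu^{-\alpha})$ for $1/a_n\le u\le1$. On $\{U_k\ge1/a_n\}$ we have $f_{Y_k}\in\HH_b(U_k)$, so that, given $Y_k$, the $k$th term is at most $n^{-1}\Delta_n(U_k)+Cn^{-2}U_k^{b-2\alpha}$ in absolute value. Every negative power of $U_k$ has bounded expectation on this event. The complementary event has probability at most $de^{-cn}$, and on it the term is at most $\E\|X/a_n\|^b+\E\|Z'\|^b\le C$. This proves \eqref{direct}.

$(ii)$ For finite signed measures on $[u_0,\infty)^d$, let $G*G'$ be the image of $G\otimes G'$ under $\vee$. This operation multiplies distribution functions and is submultiplicative for the total variation norm. Its unit $\iota$ is the Dirac mass at $u_0\one$. Let $P$ and $P'$ be the laws of $(X/a_n)\vee u_0\one$ and $Z'\vee u_0\one$, and put $G=\iota-P^{*n}$ and $G'=\iota-(P')^{*n}$. Their norms are at most $2nT(u_0a_n)$ and $2u_0^{-\alpha}$, hence at most $1/2$.

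Write $(1-z)^{1/n}=1-\sum_{k\ge1}c_kz^k$, where $0\le kc_k\le1/n$. Comparing distribution functions, we get $P=\iota-\sum_kc_kG^{*k}$, and likewise for $P'$. Now $G^{*k}-(G')^{*k}$ is the $*$-product of $G-G'$ and a measure of norm at most $k2^{1-k}$. Moreover $f(\cdot\vee y)\in\HH_b$ whenever $f\in\HH_b$. For bounded $f\in\HH_b$ it follows that
\[
n\Big|\int f\,d(P-P')\Big|\le\sum_{k\ge1}2^{1-k}\,\dWb(Z_n,Z)=2\,\dWb(Z_n,Z).
\]
Truncation extends this to all $f\in\HH_b$, and \eqref{poisson} gives \eqref{reverse}.
\end{proof}

\subsection{A family of base distributions}

All our examples are obtained by modifying $\mu$ on the shells $e^kD$, where $D:=\{x\in\R_+^d:1<\|x\|\le e\}$. Fix $p\ge0$ with
\begin{equation}\label{p}
\alpha-\rho-1<p<\alpha-\rho.
\end{equation}
An \emph{$\eps$-perturbation} is a signed measure $\sigma$ on $D$ such that
\[
|\sigma|\le\mu,\qquad\sigma(D)=0,\qquad\underline x^{\,p}\,|\sigma([0,x])|\le\eps\quad\text{for all }x\in(0,\infty)^d.
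\]
Since $\sigma([0,x])=0$ when $\underline x\ge e$, the last condition holds if $|\sigma([0,x])|\le e^{-p}\eps$ for all $x$. We often write the points of $D$ as $e^s\theta$, with $s\in(0,1]$ and $\theta\in\Sp$. In these coordinates $\mu\ge c_\alpha\,ds\,H(d\theta)$, where $c_\alpha:=\alpha e^{-\alpha}$.

\begin{proposition}\label{glue}
For $k\ge0$ let $\sigma_k$ be an $\eps_k$-perturbation, where $\eps_k=o(A(e^k))$. Define the law of $X$ by
\[
\PP(X\in E)=c_0\int_{E\cap\{\|x\|>1\}}(1+A(\|x\|))\,\mu(dx)+c_0\sum_{k\ge0}e^{-k\alpha}\sigma_k(e^{-k}E),
\]
where $c_0$ is the normalizing constant. Then $F\in\SRV(H,A)$. With $R_k=e^k/a_n$, we have, uniformly in $f\in\HH_b(u_0)$,
\begin{equation}\label{gluebound}
\dWb(Z_n,Z)\ge c\Big(\frac1n+A(a_n)+\Big|\sum_{k\ge0}R_k^{-\alpha}\int f(R_kx)\,\sigma_k(dx)\Big|\Big).
\end{equation}
\end{proposition}

\begin{proof}
By the homogeneity of $\mu$, the $k$th summand is dominated by the restriction of $\mu$ to $e^kD$. So the formula defines a probability measure, which is absolutely continuous with respect to $\mu$. For $x\ge t\one$, \eqref{potter} and \eqref{p} give
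\[
\sum_ke^{-k\alpha}|\sigma_k([0,e^{-k}x])|\le t^{-p}\sum_{k:\,e^{k+1}>t}e^{k(p-\alpha)}\eps_k=o(t^{-\alpha}A(t)).
\]
Also $A(tr)/A(t)\to r^\rho$ uniformly in $r\ge\delta$. Therefore, uniformly on $[\delta,\infty]^d$,
\[
\bar F(tx)=c_0t^{-\alpha}\big(V(x)+A(t)W(x)+o(A(t))\big),\qquad W(x):=\int_{[0,x]^c}\|y\|^\rho\,\mu(dy).
\]
Thus Definition~\ref{def} holds with limit $W-W(\one)V$, which equals $W(\one)r^{-\alpha}(r^\rho-1)$ at $r\one$.

As $T$ is continuous, $nT(a_n)=1$. Uniformly in $r\in[1/4,1/2]$ we obtain
\[
-\log\PP(\|Z_n\|\le r)=r^{-\alpha}+W(\one)r^{-\alpha}(r^\rho-1)A(a_n)+\frac{r^{-2\alpha}}{2n}+o\Big(\frac1n+A(a_n)\Big).
\]
Both correction terms are positive, while $-\log\PP(\|Z\|\le r)=r^{-\alpha}$. The test function $\min(\frac12,\max(\frac14,\|x\|))$ therefore gives $\dWb(Z_n,Z)\ge c(1/n+A(a_n))$.

Finally, denote by $\Sigma$ the sum in \eqref{gluebound}. We have $\ell=c_0$ and
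\[
\int f\,d\nu_n=\kappa_n\int f(x)(1+A(a_n\|x\|))\,\mu(dx)+\kappa_n\Sigma.
\]
Hence $|\Sigma|\le C(\Delta_n(u_0)+A(a_n))$. By \eqref{reverse} and the previous paragraph, $|\Sigma|\le C\dWb(Z_n,Z)$.
\end{proof}

\section{Bounds in the Wasserstein distance}\label{s3}

\subsection{Main results}

In this section $\alpha>1$ and $b=1$. We set
\[
m:=\max\{|I|:H(\underline{\theta_I}>0)>0\},\qquad
\Psi_H(\eps):=\inf_S\Big\{\eps|S|+\int\dist(\theta,S)\,H(d\theta)\Big\},
\]
where $S$ runs over the nonempty finite subsets of $\Sp$. We call $H$ \emph{separated} if, for some $\delta\in(0,1/2]$, every coordinate $\theta_i$ belongs $H$-a.s.\ to $\{0\}\cup[2\delta,1]$. A finitely supported $H$ is separated and satisfies $\eps\le\Psi_H(\eps)\le C\eps$.

\begin{theorem}[Upper bounds]\label{upper}
Let $\alpha>1$ and $F\in\SRV(H,A)$.
\begin{enumerate}[i)]
\item For every $H$, we have $\dW(Z_n,Z)\le C\big(n^{-1}+A(a_n)^{1/m}\big)$.
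\item If $H$ is separated, then $\dW(Z_n,Z)\le C\big(n^{-1}+\Psi_H(A(a_n))\big)$.
\end{enumerate}
\end{theorem}

No continuity of $F$ is required. In particular, for $d=1$ the bound \eqref{CPbound} holds without loss for discontinuous nonnegative variables.

\begin{theorem}[Lower bounds]\label{lower}
Let $\alpha>1$, and let $B:(0,\infty)\to(0,1]$ be any nonincreasing function with $B=o(A)$ at infinity.
\begin{enumerate}[i)]
\item Assume that, for some $I$ with $|I|=m$, the restriction of $\mu$ to the face $\{x:x_i>0\Leftrightarrow i\in I\}$ is not singular with respect to $m$-dimensional Lebesgue measure. Then there is $F\in\SRV(H,A)$ such that
\[
\dW(Z_n,Z)\ge c\Big(\frac1n+A(a_n)+B(a_n)^{1/m}\Big).
\]
\item If $H$ is separated, there is $F\in\SRV(H,A)$ such that
\[
\dW(Z_n,Z)\ge c\Big(\frac1n+A(a_n)+\frac{\Psi_H(B(a_n))}{\log^{2d+1}(2+1/B(a_n))}\Big).
\]
\item If $H$ has infinite support, there is $F\in\SRV(H,A)$ such that
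\[
\limsup_{n\to\infty}\frac{\dW(Z_n,Z)}{A(a_n)}=\infty.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{dichotomy}
Let $\alpha>1$ and $-\alpha<\rho<0$. The estimate $\dW(Z_n,Z)=O(1/n+A(a_n))$ holds for every $F\in\SRV(H,A)$ if and only if $H$ has finite support.
\end{corollary}

\begin{proof}
Since $a_n\asymp n^{1/\alpha}$, we have $1/n=o(A(a_n))$. Apply Theorem~\ref{upper}-$(ii)$ and Theorem~\ref{lower}-$(iii)$.
\end{proof}

Let $e_N=\inf_{|S|\le N}\int\dist(\theta,S)\,H(d\theta)$. The upper quantization dimension of $H$, see \cite{GL}, is
\[
s_H:=\inf\{s>0:e_N=O(N^{-1/s})\}\in[0,d-1].
\]

\begin{corollary}[Optimal exponents]\label{exponent}
Let $\alpha>1$ and $A(t)=\min(1,t^\rho)$. Let $\gamma^*$ be the supremum of the $\gamma$ such that $\dW(Z_n,Z)=O(n^{-\gamma})$ for every $F\in\SRV(H,A)$. Under the assumption of Theorem~\ref{lower}-$(i)$, $\gamma^*=\min\{1,|\rho|/(\alpha m)\}$. If $H$ is separated, then
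\[
\gamma^*=\min\Big\{1,\frac{|\rho|}{\alpha(1+s_H)}\Big\}.
\]
\end{corollary}

\begin{proof}
For $s>0$, the conditions $e_N=O(N^{-1/s})$ and $\Psi_H(\eps)=O(\eps^{1/(1+s)})$ are equivalent. In one direction, take $N\asymp\eps^{-s/(1+s)}$. In the other, a nearly optimal set for $\Psi_H(\eps)$ has $O(\eps^{-s/(1+s)})$ points and mean distance $O(\eps^{1/(1+s)})$. Now apply Theorems~\ref{upper} and~\ref{lower} with $B(t)=A(t)/\log(e+t)$, using the monotonicity of $\Psi_H$.
\end{proof}

\begin{example}
Take $A(t)=\min(1,t^{-\alpha})$, so that the Kolmogorov distance is $O(1/n)$ by Remark~\ref{kol}.
\begin{enumerate}
\item For max-linear limits, $\dW(Z_n,Z)=O(1/n)$ in every dimension.
\item For nondegenerate logistic and H\"usler--Reiss limits, $\mu$ has a density on $(0,\infty)^d$. Then $\dW(Z_n,Z)=O(n^{-1/d})$ and $\gamma^*=1/d$.
\item If $d=2$ and $H$ is the middle-thirds Cantor measure on $\{1\}\times[1/2,1]$, then $s_H=\log2/\log3$ and $\gamma^*=\log3/\log6$.
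\end{enumerate}
\end{example}

We do not know whether a logarithmic factor is needed in Theorem~\ref{lower}-$(ii)$. We also leave open the value of $\gamma^*$ for the spectral measures not covered by Corollary~\ref{exponent}.

\subsection{Auxiliary results}

\subsubsection{From boxes to Lipschitz functions}

The first lemma says that a measure lying close to $N$ rays is determined by its values on boxes with a loss of only a factor $N$. We write $\hat x=x/\|x\|$, and recall that $\|\hat x-\hat y\|\le2\|x-y\|/\|x\|$.

\begin{lemma}\label{rays}
Let $\nu',\mu'$ be finite measures on $\mathcal K=(1,L]^q$, $L\ge2$, which differ by at most $\eps$ on every box. Let $g:\R^q\to[-3,3]$ be $1$-Lipschitz, and let $S$ be a set of $N\ge1$ unit vectors of $\R_+^q$. Then, with $C$ depending only on $q$ and $L$,
\[
\Big|\int g\,d(\nu'-\mu')\Big|\le C\Big(N\eps+\int\dist(\hat x,S)\,\mu'(dx)\Big).
\]
\end{lemma}

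\begin{proof}
$(i)$ \emph{One ray.} For $z\in S$ put $g_z(x)=g(\|x\|z)+\sum_i\big|x_i-z_i\|x\|\big|$. Then
\begin{equation}\label{major}
0\le g_z(x)-g(x)\le C\|\hat x-z\|,\qquad x\in\mathcal K.
\end{equation}
By the identity $|a-a'|=2\max(a,a')-a-a'$, the function $g_z$ is a sum of $3q+1$ terms $\phi\circ w$. Here $\phi:\R\to\R$ is $2$-Lipschitz and $w(x)$ is one of $\|x\|$, $x_i$ and $\max(x_i,z_i\|x\|)$. Each such $w$ is $1$-Lipschitz and its sublevel sets in $\mathcal K$ are boxes. Let $Q\subset\mathcal K$ be a cube of side $l$ and center $y_Q$. The image of $(\nu'-\mu')|_Q$ under $w$ lives on an interval of length $l$, and its mass on any half-line is at most $2\eps$ in absolute value. Integration by parts gives
\begin{equation}\label{cube}
\Big|\int_Q(g_z-g_z(y_Q))\,d(\nu'-\mu')\Big|\le C\eps l.
\end{equation}

$(ii)$ \emph{Assigning a ray to each point.} Order $S$ as $z_1,\dots,z_N$ so that, with $S_k=\{z_1,\dots,z_k\}$,
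\[
r_k:=\dist(z_k,S_{k-1})=\max_{z\in S}\dist(z,S_{k-1}),\qquad k\ge2.
\]
Then $1\ge r_2\ge r_3\ge\cdots$, and distinct points of $S_k$ are at least $r_k$ apart. Consider the dyadic partition of $\mathcal K$ into cubes with side in $(r_k/16,r_k/8]$. Let $\mathcal Q_k$ consist of those cubes that contain a point $x$ with $\|\hat x-z_k\|\le2r_k$. They lie within $Cr_k$ of a segment of length $L$, so $|\mathcal Q_k|\le C/r_k$.

We define labels $\Lambda_k:\mathcal K\to S_k$ recursively. At step $1$ every point receives the label $z_1$. At step $k\ge2$, all points of a cube $Q\in\mathcal Q_k$ are relabelled with one point of $S_k$ nearest to $\hat y_Q$, and the other labels are kept. We claim that
\begin{equation}\label{label}
\|\hat x-\Lambda_k(x)\|\le4\dist(\hat x,S_k),\qquad x\in\mathcal K.
\end{equation}

First suppose that $x\in Q\in\mathcal Q_j$. As $\|\hat x-\hat y_Q\|\le r_j/8$, we have $\|\hat x-\Lambda_j(x)\|\le\dist(\hat x,S_j)+r_j/4$. If $\dist(\hat x,S_j)<r_j/4$, the separation of $S_j$ forces $\Lambda_j(x)$ to be the point of $S_j$ nearest to $\hat x$. In either case
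\begin{equation}\label{fresh}
\|\hat x-\Lambda_j(x)\|\le2\dist(\hat x,S_j),
\end{equation}
and this also holds for $j=1$ and all $x$.

Now let $\xi=\dist(\hat x,S_k)=\|\hat x-z^*\|$ with $z^*\in S_k$, and let $i\le k$ be the first index with $\|\hat x-z_i\|\le2\xi$. If $i\ge2$, then $r_i\ge\dist(z^*,S_{i-1})>\xi$, so $x$ is relabelled at step $i$. Hence the last step $j\le k$ at which $x$ is labelled satisfies $j\ge i$, and \eqref{fresh} gives \eqref{label}.

$(iii)$ \emph{Telescoping.} Let $\tilde g_k(x)=g_{\Lambda_k(x)}(x)$. By \eqref{cube}, $|\int\tilde g_1\,d(\nu'-\mu')|\le C\eps$. Let $Q\in\mathcal Q_k$. Both $\Lambda_{k-1}$ and $\Lambda_k$ are constant on $Q$, because the partitions are nested. Since $\dist(\hat y_Q,S_{k-1})\le4r_k$, \eqref{major} and \eqref{label} give $|\tilde g_k(y_Q)-\tilde g_{k-1}(y_Q)|\le Cr_k$. With \eqref{cube} we get
\[
\Big|\int_Q(\tilde g_k-\tilde g_{k-1})\,d(\nu'-\mu')\Big|\le C\eps r_k.
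\]
Summing over $Q\in\mathcal Q_k$ and over $k$ yields $|\int\tilde g_N\,d(\nu'-\mu')|\le CN\eps$. Finally, $g\le\tilde g_N$ implies
\[
\int g\,d(\nu'-\mu')\le\int\tilde g_N\,d(\nu'-\mu')+\int(\tilde g_N-g)\,d\mu'.
\]
We bound the last term by \eqref{major} and \eqref{label}, and then apply the same argument to $-g$.
\end{proof}

From now on, $\mathcal R(\eps)$ stands for $\eps^{1/m}$ in case $(i)$ of Theorem~\ref{upper}, and for $\Psi_H(\eps)$ in case $(ii)$. In both cases, on $(0,1]$, the function $\mathcal R$ is nondecreasing, and $\mathcal R(\eps)/\eps$ is nonincreasing and at least $1$.

For $j\ge1$, let $\pi_j$ be the tent function with support $[2^j,2^{j+2}]$ and peak $\pi_j(2^{j+1})=1$. Let $\pi_0=1-\sum_{j\ge1}\pi_j$, which vanishes on $[4,\infty)$.

\begin{lemma}\label{local}
Let $F\in\SRV(H,A)$ and $I\ne\emptyset$. If $g:\R^I\to\R$ is $1$-Lipschitz and vanishes outside $\{1<\underline x<4\}$, then
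\[
\Big|\int g(x_I)\,(\nu^t-\mu)(dx)\Big|\le C\,\mathcal R(A(t)),\qquad t\ge1.
\]
\end{lemma}

\begin{proof}
Put $q=|I|$ and $\eps=A(t)$, and note that $|g|\le3$. Let $\nu',\mu'$ be the images of $\nu^t,\mu$ under $x\mapsto x_I$, restricted to $(1,\infty)^I$. By \eqref{disc} and inclusion--exclusion, they differ by at most $C\eps$ on every box. They also satisfy $(\nu'+\mu')(\|x\|\ge R-1)\le CR^{-\alpha}$ for $R\ge1$.

$(i)$ If $q>m$, then $\mu'=0$ and the integral is $O(\eps)$. Let $q\le m$, $R=2^j$ and $g_j(x)=g(x)\pi_j(\|x\|)$. This function is $C$-Lipschitz. The $1$-neighborhood of its support has volume at most $CR^{q-1}$ and $(\nu'+\mu')$-mass at most $CR^{-\alpha}$. Convolution with a smooth kernel supported in $[-\eta,\eta]^q$, $\eta\le1$, produces $\bar g$ with $|\bar g-g_j|\le C\eta$ and $|\partial_1\cdots\partial_q\bar g|\le C\eta^{1-q}$. Writing $\bar g(x)=\int_{\{y<x\}}\partial_1\cdots\partial_q\bar g(y)\,dy$ and using Fubini's theorem, we get
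\[
\Big|\int g_j\,d(\nu'-\mu')\Big|\le C\big(\eta R^{-\alpha}+\eps\eta^{1-q}R^{q-1}\big).
\]
This is also true for $\eta>1$, as $g_j$ is bounded. The choice $\eta^q=\eps R^{\alpha+q-1}$ gives the bound $C\eps^{1/q}R^{-(\alpha-1)(q-1)/q}$. For $q\ge2$ this is summable in $j$, and for $q=1$ only $g_0$ and $g_1$ can be nonzero. The total is at most $C\eps^{1/q}\le C\eps^{1/m}$.

$(ii)$ Let $H$ be separated and $L=2/\delta$. The boxes $\{x_i\le4,\ x_l>L\}$ are $\mu'$-null, so the complement of $(1,L]^I$ contributes $O(\eps)$. Given a finite set $S\subset\Sp$, let $S'=\{z_I/\|z_I\|:z\in S\}$, with the convention $0/0=\one$. If $\underline{\theta_I}\ge2\delta$, then $\dist(\theta_I/\|\theta_I\|,S')\le\delta^{-1}\dist(\theta,S)$. Hence $\int\dist(\hat x,S')\,d\mu'\le\delta^{-1}\int\dist(\theta,S)\,dH$. Apply Lemma~\ref{rays} to $S'$ and take the infimum over $S$.
\end{proof}

\subsubsection{Perturbations that are small on boxes}

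For $\delta\in(0,1/2]$ define
\[
\omega(\eps,\delta):=\sup\Big\{\int g\,d\sigma:\ \sigma\text{ an $\eps$-perturbation},\ g\in\HH_1(\delta),\ g=0\text{ outside }D\Big\}.
\]
This quantity is finite and nondecreasing in $\eps$. Multiplying $\sigma$ by a constant shows that $\omega(a\eps,\delta)\ge a\,\omega(\eps,\delta)$ for $a\in[0,1]$.

We set $\zeta(v)=\min(1,(v-1)_+)$. Each test function below is the product of $\zeta(\underline{x_I}/\delta)$ and a function of $(x_I,\|x\|)$, for some $I$. Such a product is unchanged when $x$ is replaced by $x\vee\delta\one$.

\begin{lemma}\label{ac}
Under the assumption of Theorem~\ref{lower}-$(i)$, there is $\delta$ such that $\omega(\eps,\delta)\ge c\,\eps^{1/m}$ for all small $\eps$.
\end{lemma}

\begin{proof}
Identify the face with $(0,\infty)^I$. By homogeneity, it contains a compact set $E\subset\{1<\|x\|<e\}$ of positive Lebesgue measure $|E|$ on which $\mu\ge c_1\,dx$, with $c_1>0$. Choose $\delta$ with $\underline{x_I}\ge2\delta$ on $E$. For $J\subset I$ let $\one_J$ be the indicator vector of $J$. For $\eta\in(0,1]$ put
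\[
E_\eta=\{y:y+\eta\one_J\in E\text{ for all }J\subset I\},\qquad w(y)=\cos\Big(\frac\pi\eta\sum_{i\in I}y_i\Big).
\]
Then $|E_\eta|\to|E|$ as $\eta\to0$. Let $\tau=w\,\ind_{E_\eta}dy$ and
\[
\sigma:=c_12^{-m}\sum_{J\subset I}(-1)^{|J|}\tau(\cdot-\eta\one_J)=c_12^{-m}\,w\sum_{J\subset I}\ind_{E_\eta+\eta\one_J}\,dy.
\]
We have $|\sigma|\le\mu$, $\sigma(D)=0$ and
\[
|\sigma([0,x])|=c_12^{-m}\Big|\tau\Big(\prod_{i\in I}(x_i-\eta,x_i]\Big)\Big|\le C\eta^m.
\]
Let $\phi$ be a Lipschitz function supported in $(1,e)$ with $\phi(\|x\|)=1$ on $E$. The function $g(x)=\eta\,w(x_I)\,\phi(\|x\|)\,\zeta(\underline{x_I}/\delta)$ is $C$-Lipschitz. By the Riemann--Lebesgue lemma, $\int g\,d\sigma=c_1\eta\int_{E_\eta}w^2\,dy\sim c_1\eta|E|/2$. It remains to take $\eta=c\,\eps^{1/m}$.
\end{proof}

For a singular $H$ there need not be any translation structure to exploit. We obtain the cancellation from the following version, for measures, of the argument of \cite{Beck}.

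\begin{lemma}\label{balance}
Let $\tau_{j,a}$ be signed measures on $\R^d$, where $j$ runs over a finite set and $1\le a\le2d$. Assume that $|\tau_{j,a}|(\R^d)\le\beta_j\le1$ and $\sum_j\beta_j\le N$. Then there are signs $\chi_j=\pm1$ such that
\[
\Big|\sum_j\chi_j\tau_{j,a}(\Pi)\Big|\le C_d\log^{2d}(2+N)\qquad\text{for every $a$ and every box }\Pi.
\]
\end{lemma}

\begin{proof}
Let $\tau=\sum_{j,a}|\tau_{j,a}|$. Cut each axis into at most $4dN+1$ intervals, each of which is a single point or has marginal $\tau$-mass at most $1$. Group consecutive intervals into dyadic blocks, with $L\le C\log(2+N)$ levels, and call a product of blocks a canonical box. Each point lies in at most $L^d$ canonical boxes. Each box is a disjoint union of at most $(2L)^d$ canonical boxes and a set of $\tau$-mass at most $2d$.

Form the matrix $(\tau_{j,a}(\Pi))$, with columns indexed by $j$ and rows by the pairs $(a,\Pi)$ with $\Pi$ canonical. Its columns have $\ell^1$-norm at most $t=2dL^d$. It suffices to find signs for which all signed row sums are at most $2t$ in absolute value. This is the Beck--Fiala theorem \cite{BF}, whose proof applies to real matrices as follows.

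Start from $\chi=0$. Call $j$ free if $|\chi_j|<1$, and call a row heavy if its $\ell^1$-norm on the free columns exceeds $t$. As long as there are free columns, they outnumber the heavy rows. So we can move the free coordinates, keeping all heavy row sums equal to zero, until one more coordinate reaches $\pm1$. Once a row is no longer heavy, its sum changes by at most $2t$ in total.
\end{proof}

\begin{lemma}\label{waves}
Let $I\ne\emptyset$, $\delta\in(0,1/2]$, $\eps>0$ and $\eta=2^{-j}$ with $j\ge0$. Put
\[
\Xi=\Xi_{I,j}:=\sum_Q\min\big\{\eps,\ \eta\,H(\underline{\theta_I}\ge2\delta,\ \theta_I\in Q)\big\},
\]
where $Q$ runs over the half-open dyadic cubes of $\R^I$ of side $\eta$. Then
\[
\omega(\eps,\delta)\ge\frac{c\,\Xi}{\log^{2d}(2+\Xi/\eps)},
\]
where $c>0$ depends only on $d$, $\alpha$, $p$ and $\delta$.
\end{lemma}

\begin{proof}
Let $w_Q$ be the summands of $\Xi$. Choose a family $\mathcal Q$ of cubes with $w_Q>0$, at mutual distances at least $2\eta$, such that $\sum_{Q\in\mathcal Q}w_Q\ge3^{-d}\Xi$. Let $H_Q\le H$ be the measure of mass $w_Q/\eta$ proportional to the restriction of $H$ to $\{\underline{\theta_I}\ge2\delta,\ \theta_I\in Q\}$. With $\lambda=2\pi/\eta$ and signs $\chi_Q$ to be chosen, let
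\[
\sigma:=c_\alpha\cos(\lambda s)\,ds\sum_{Q\in\mathcal Q}\chi_QH_Q(d\theta).
\]
Then $|\sigma|\le\mu$ and $\sigma(D)=0$. With $t(\theta)=\min_i\log(x_i/\theta_i)$, integration in $s$ gives
\[
\sigma([0,x])=\frac{c_\alpha}\lambda\sum_{Q\in\mathcal Q}\chi_Q\int_{\{0<t(\theta)<1\}}\sin(\lambda t(\theta))\,H_Q(d\theta).
\]
Split the domain of integration according to the first index $i$ that attains the minimum. The $i$th part is the preimage of a box under the map $\Phi_i(\theta)=(\theta_i,(\theta_l/\theta_i)_{l\ne i})$, defined on $\{\theta_i>0\}$. On this part,
\[
\sin(\lambda t(\theta))=\sin(\lambda\log x_i)\cos(\lambda\log\theta_i)-\cos(\lambda\log x_i)\sin(\lambda\log\theta_i).
\]
Apply Lemma~\ref{balance}, with $\beta_Q=w_Q/\eps$, to the images under $\Phi_i$ of
\[
\frac\eta\eps\cos(\lambda\log\theta_i)\,H_Q(d\theta)\quad\text{and}\quad\frac\eta\eps\sin(\lambda\log\theta_i)\,H_Q(d\theta),\qquad1\le i\le d.
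\]
These measures do not depend on $x$. We obtain signs for which $|\sigma([0,x])|\le C\eps\log^{2d}(2+\Xi/\eps)$ for all $x$.

For $x=e^s\theta\in D$ put
\[
g(x)=\eta\cos(\lambda s)\sin^2(\pi s)\,\zeta(\underline{x_I}/\delta)\sum_{Q\in\mathcal Q}\chi_Q\Big(1-\frac{\dist(\theta_I,Q)}\eta\Big)_+,
\]
and put $g=0$ outside $D$. At most one summand is nonzero at each point, so $g$ is $(C/\delta)$-Lipschitz. As $\int_0^1\cos^2(\lambda s)\sin^2(\pi s)\,ds=1/4$, we have $\int g\,d\sigma=\frac{c_\alpha}4\sum_{Q\in\mathcal Q}w_Q$. Rescaling $g$ and $\sigma$ finishes the proof.
\end{proof}

\begin{lemma}\label{infinite}
If $H$ has infinite support, then
\[
\sup_{0<\delta\le1/2}\ \liminf_{\eps\to0}\ \delta^{\alpha-\rho-1}\,\frac{\omega(\eps,\delta)}\eps=\infty.
\]
\end{lemma}

\begin{proof}
$(i)$ Suppose that, for some $i$ and $\delta$, the law of $\theta_i$ restricted to $[2\delta,1]$ is not carried by a finite set. The number $N_j$ of dyadic intervals of length $2^{-j}$ charged by this restriction tends to infinity. For small $\eps$ we have $\Xi_{\{i\},j}=N_j\eps$. By Lemma~\ref{waves}, $\liminf_{\eps\to0}\omega(\eps,\delta)/\eps\ge cN_j/\log^{2d}(2+N_j)$ for every $j$, which proves the claim.

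$(ii)$ Otherwise the law of each $\theta_i$ is purely atomic, and its atoms can accumulate only at $0$. Then $H$ is purely atomic, and we can choose a convergent sequence of distinct atoms. Let $J$ be the set of coordinates that tend to $0$. The other coordinates are eventually constant. Hence, for arbitrarily small $\delta$, there are atoms $z,z'$ that agree outside $J$, and an index $i\in J$, such that
\[
z_i=\|z_J\|=2\delta,\qquad\|z'_J\|\le\delta/e.
\]
Let $\tau$ be the Dirac mass at $z$ minus the Dirac mass at $z'$. Put $\lambda=2\pi\lceil1/\delta\rceil$ and $\sigma=\beta\cos(\lambda s)\,ds\,\tau(d\theta)$. We have $\sigma(D)=0$, and $|\sigma|\le\mu$ for small $\beta>0$. We always have $|\sigma([0,x])|\le2\beta/\lambda$. If $\underline x\ge2e\delta$, the constraints indexed by $J$ are satisfied on both segments, so $\sigma([0,x])=0$. Thus $\sigma$ is an $\eps$-perturbation with $\eps=2(2e\delta)^p\beta/\lambda$.

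The function $g(x)=\lambda^{-1}\cos(\lambda s)\sin^2(\pi s)\,\zeta(x_i/\delta)$ on $D$, extended by $0$, has a Lipschitz constant bounded independently of $\delta$. The factor $\zeta$ equals $1$ on the segment in direction $z$ and $0$ on the segment in direction $z'$. So $\int g\,d\sigma=\beta/(4\lambda)$. We conclude that $\omega(\eps,\delta)\ge c\,\delta^{-p}\eps$ for small $\eps$, with $c$ independent of $\delta$. The claim follows because $\alpha-\rho-1-p<0$ by \eqref{p}.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{upper}}

We split a test function according to the coordinates on which it depends, and then according to the size of the smallest of them.

\begin{proof}
Let $1/a_n\le u\le1$ and $f\in\HH_1(u)$. We have $f=\sum_{I\ne\emptyset}f_I$, where
\[
f_I(x_I):=\sum_{J\subset I}(-1)^{|I\setminus J|}f(x_J,0_{J^c}).
\]
The function $f_I$ is $2^d$-Lipschitz and vanishes when $\underline{x_I}\le u$. In particular $|f_I|\le2^d\underline{x_I}$. For $v_j=2^ju$, $j\ge0$, the functions
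\[
g_{I,j}(x):=v_j^{-1}f_I(v_jx)\,\pi_j(2^j\underline x),\qquad x\in\R_+^I,
\]
are therefore $C$-Lipschitz and vanish outside $\{1<\underline x<4\}$. Moreover $f_I=\sum_jv_j\,g_{I,j}(\cdot/v_j)$. By \eqref{scaling}, Lemma~\ref{local} and \eqref{potter},
\[
\Big|\int f\,d(\nu^{a_n}-\mu)\Big|\le C\sum_{j\ge0}v_j^{1-\alpha}\,\mathcal R(A(a_nv_j))\le Cu^{1-\alpha}\,\mathcal R(A(a_nu))\le Cu^{\rho-\alpha}\,\mathcal R(A(a_n)).
\]
Also $|\kappa_n-1|\int|f|\,d\mu\le Cu^{1-\alpha}A(a_n)$. Hence $\Delta_n(u)\le Cu^{\rho-\alpha}\mathcal R(A(a_n))$, and we conclude by \eqref{direct} with $K=\alpha-\rho$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{lower}}

\begin{proof}
Let $\eps_k=o(A(e^k))$ and $\delta_k\in(0,1/2]$. Choose $(\sigma_k,g_k)$ attaining at least half of $\omega(\eps_k,\delta_k)$, and let $F$ be given by Proposition~\ref{glue}. If $\delta_kR_k\ge u_0$, then $f=R_kg_k(\cdot/R_k)$ belongs to $\HH_1(u_0)$, and only the $k$th term of the sum in \eqref{gluebound} can be nonzero. Consequently
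\begin{equation}\label{key}
\dW(Z_n,Z)\ge c\Big(\frac1n+A(a_n)+\delta_k^{\alpha-1}\omega(\eps_k,\delta_k)\Big)\qquad\text{whenever }u_0a_n\le\delta_ke^k\le eu_0a_n,
\end{equation}
with $c$ independent of $n$ and $k$. For fixed $\delta$, take $\delta_k=\delta$ and $\eps_k=B(\delta e^{k-1}/u_0)$. Every large $n$ admits a $k$ as in \eqref{key}, and then $\eps_k\ge B(a_n)$. We obtain $F\in\SRV(H,A)$ with
\begin{equation}\label{key2}
\dW(Z_n,Z)\ge c\Big(\frac1n+A(a_n)+\omega(B(a_n),\delta)\Big).
\end{equation}

$(i)$ Combine \eqref{key2} with Lemma~\ref{ac}.

$(ii)$ Let $\eps\in(0,1]$ and $j_0=\lceil\log_2(1/\eps)\rceil$. Call a dyadic cube $Q\subset\R^d$ of side $2^{-j}$, $0\le j\le j_0$, heavy if $2^{-j}H(Q)\ge\eps$, and light otherwise. Let $S$ consist of one arbitrary point of $\Sp$ and one point of $\Sp\cap Q$ for each heavy $Q$. If the largest light cube containing $\theta\in\Sp$ has side $2^{-j}$, then $\dist(\theta,S)\le2^{1-j}$. If no light cube contains $\theta$, then $\dist(\theta,S)\le\eps$. Therefore
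\[
\Psi_H(\eps)\le2\eps+2\sum_{j=0}^{j_0}\ \sum_{Q\text{ of side }2^{-j}}\min\{\eps,2^{-j}H(Q)\}\le2\eps+2\sum_{j=0}^{j_0}\sum_{I\ne\emptyset}\Xi_{I,j}.
\]
In the last step $\delta$ is the separation constant, and we have split $H$ according to the set $I$ of nonzero coordinates. Since $\Xi_{I,j}\le1$, Lemma~\ref{waves} gives
\[
\Psi_H(\eps)\le2\eps+C\log^{2d+1}(2+1/\eps)\,\omega(\eps,\delta).
\]
We take $\eps=B(a_n)\le A(a_n)$ and use \eqref{key2}.

$(iii)$ By Lemma~\ref{infinite}, for each $j\ge1$ there is $\delta^{(j)}$ for which the lower limit in that lemma exceeds $j^2$. Choose $k_1<k_2<\cdots$ so large that, with $k=k_j$, $\delta_k=\delta^{(j)}$ and $\eps_k=A(e^k)/j$,
\[
\delta_k^{\alpha-1}\omega(\eps_k,\delta_k)\ge j^2\delta_k^\rho\eps_k,\qquad A(\delta_ke^k)\le2\delta_k^\rho A(e^k),\qquad\delta_ke^k\ge j.
\]
For all other $k$ take $\eps_k=0$ and $\sigma_k=0$. Since $a_n\sim(\ell n)^{1/\alpha}$, for each large $j$ there is $n_j$ such that the pair $(n_j,k_j)$ satisfies the condition in \eqref{key}. Then $n_j\to\infty$ and
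\[
\dW(Z_{n_j},Z)\ge c\,j\,A(\delta^{(j)}e^{k_j})\ge c\,j\,A(eu_0a_{n_j})\ge c'j\,A(a_{n_j}).\qedhere
\]
\end{proof}

\section{Bounds in the H\"older distance}\label{s4}

\subsection{Main results}

In this section $d=1$, so that $H$ is the Dirac mass at $1$ and $Z$ has the Fr\'echet law with parameter $\alpha$. We put
\[
J_A(t):=\int_1^\infty\varphi_b\big(rA(tr)\big)\,\frac{dr}{r^{\alpha+1}},
\]
and define $J_B$ in the same way.

\begin{theorem}\label{holder}
Let $d=1$ and $0<b<\alpha\le1$.
\begin{enumerate}[i)]
\item Every $F\in\SRV(H,A)$ satisfies $\dWb(Z_n,Z)\le C\big(n^{-1}+J_A(a_n)\big)$.
\item For every nonincreasing $B:(0,\infty)\to(0,1]$ with $B=o(A)$, there is $F\in\SRV(H,A)$ such that $\dWb(Z_n,Z)\ge c\big(n^{-1}+A(a_n)+J_B(a_n)\big)$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $A(t)=\min(1,t^\rho)$. Splitting the integral at the point where $rA(a_nr)=1$, if there is one, we find
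\[
J_A(a_n)\asymp
\begin{cases}
n^{\rho/\alpha}&\text{if }\alpha-\rho>1,\\
n^{\rho/\alpha}\log n&\text{if }\alpha-\rho=1,\\
n^{\rho/(1+\rho)}&\text{if }\alpha-\rho<1.
\end{cases}
\]
For $B(t)=A(t)/\log(e+t)$, comparison with slightly smaller values of $\rho$ gives $J_B(a_n)=n^{o(1)}J_A(a_n)$. The optimal exponent of $1/n$ over the class $\SRV(H,A)$ is therefore
\[
\min\Big\{1,\frac{|\rho|}{\max(\alpha,1+\rho)}\Big\},
\]
for every $b\in(0,\alpha)$. When $\alpha=-\rho=1/4$ it equals $1/3$, although the Kolmogorov distance is $O(1/n)$ throughout the class. For the Hall--Weiss law with these parameters, \cite[Section~4]{CP} obtains the rate $1/n$ in $\dWb$ from pointwise estimates of the density. Second-order regular variation cannot replace those estimates.
\end{example}

\subsection{Proof of Theorem~\ref{holder}}

\begin{proof}
$(i)$ Let $1/a_n\le u\le1$, $f\in\HH_b(u)$ and $v=2^ju$ with $j\ge0$. Put $\eps=A(a_nv)$ and $M=\lceil1/\eps\rceil\le2/\eps$. Cut $(1,2]$ into $M$ equal intervals, and replace $x\mapsto f(vx)$ on each of them by its value at the right endpoint. The error is at most $\varphi_b(v\eps)$. The resulting step function has variation at most $M\varphi_b(v\eps)$, and it is bounded by $\varphi_b(2v)\le2M\varphi_b(v\eps)$. Summation by parts, \eqref{disc} and \eqref{scaling} give
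\[
\Big|\int_{(v,2v]}f\,d(\nu^{a_n}-\mu)\Big|\le Cv^{-\alpha}\varphi_b\big(vA(a_nv)\big).
\]
By \eqref{potter}, the terms with $v\ge1$ sum to at most $CJ_A(a_n)$, and those with $v<1$ sum to at most $Cu^{\rho-\alpha}A(a_n)$. Furthermore $|\kappa_n-1|\int|f|\,d\mu\le Cu^{b-\alpha}A(a_n)$ and $A(a_n)\le CJ_A(a_n)$. Thus $\Delta_n(u)\le Cu^{\rho-\alpha}J_A(a_n)$, and \eqref{direct} applies.

$(ii)$ Let $\lambda_k=2\pi\lceil1/B(e^k)\rceil$ and $\sigma_k=c_\alpha\cos(\lambda_ks)\,ds$. This is an $\eps_k$-perturbation with $\eps_k=CB(e^k)$, so Proposition~\ref{glue} provides $F\in\SRV(H,A)$. Put $w_k=R_kB(e^k)$ and
\[
f(R_ke^s):=c_1\,\varphi_b(w_k)\big(\cos(\lambda_ks)-1\big),\qquad s\in(0,1],\quad R_k\ge u_0,
\]
with $f=0$ elsewhere. For $x,y\in[R_k,eR_k]$, the monotonicity and concavity of $\varphi_b$ give
\[
|f(x)-f(y)|\le4\pi c_1\,\varphi_b(w_k)\min\Big(1,\frac{|x-y|}{w_k}\Big)\le4\pi c_1\,\varphi_b(|x-y|).
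\]
As $f$ vanishes at every $R_k$, it belongs to $\HH_b(u_0)$ for $c_1=1/(8\pi)$. We have $rB(a_nr)\le ew_k$ for $r\in[R_k,eR_k]$. The sum in \eqref{gluebound} is therefore
\[
\frac{c_1c_\alpha}2\sum_{k:\,R_k\ge u_0}R_k^{-\alpha}\varphi_b(w_k)\ge c\int_{eu_0}^\infty\varphi_b\big(rB(a_nr)\big)\frac{dr}{r^{\alpha+1}}\ge c\,J_B(a_n)-CA(a_n).
\]
Since \eqref{gluebound} also bounds $A(a_n)$ by a multiple of $\dWb(Z_n,Z)$, the claim follows.
\end{proof}

\end{document}
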